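# Gaussian Privacy without Noise for Optimal Robust Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust classification game with cross-entropy loss, the optimal attacker is known to be an optimal privacy mechanism. We show that under a mean-square perturbation budget the optimal defender is also a privacy mechanism. On the support of the worst-case attack, it has the Rényi differential privacy of a Gaussian mechanism whose variance is set by the slope of the privacy-utility curve. It can be extended to all inputs, at no cost in robust loss, so as to carry either approximate differential privacy or the randomized smoothing certificate. The latter holds at half the noise level, and this factor is sharp. The constants do not depend on the data, the dimension or the number of classes. No such bounds hold for squared $\ell_1$ distortion.

## I. Introduction

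Two of the main approaches to adversarial examples give different kinds of guarantee. Minimax training [1] controls a loss averaged over the data. Noise injection [2]–[5] makes the prediction differentially private with respect to the input, which limits how fast it can change at every point.

Wang, Aeron, Rakin, Koike-Akino and Moulin [6] study the ideal form of the first approach. Under a mean-square budget their game has the value
$$\min_q\ \sup_{\mathbb E|Z-X|^2\le\epsilon}\mathbb E[-\log q_Y(Z)]=\max_{\mathbb E|Z-X|^2\le\epsilon}H(Y|Z)=:h(\epsilon),$$
so the attacker solves a privacy-utility tradeoff problem. We ask about the other player: is the optimal robust classifier itself private?

The game imposes no privacy constraint, and the attacker need not use anything resembling Gaussian noise. Nevertheless, Theorem 1 shows that the optimal rule satisfies
$$D_\alpha\big(q^*(z)\,\|\,q^*(z')\big)\le \alpha\,h'(\epsilon)\,|z-z'|^2\qquad(\alpha\ge1)$$
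on the support of the attack. This is the guarantee of Gaussian noise with variance $\sigma^2=1/(2h'(\epsilon))$.

That support can be small, and the known formula for an optimal classifier can be arbitrarily steep outside it (Section VIII). Most of our work therefore concerns the remaining inputs. Theorem 2 gives an optimal rule with approximate differential privacy everywhere. Theorem 3 gives one with the certified radius of [4] everywhere, at the sharp noise level $\sigma/2$. As a consequence, Lipschitz-penalized clean loss determines $h(\epsilon)$ within a factor of five for every data distribution.

Optimal robust classifiers are constructed by duality in [7]–[10]. The closest work is [10], which covers multiclass cross-entropy and notes Lipschitz continuity when the cost is a metric. The equivalence between 1-Wasserstein robustness and Lipschitz regularization [11] also concerns metric costs. A squared distance has no Lipschitz constant to pass on, and our bounds come from the interaction between the classes.

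Privacy and robustness of predictions are compared in [12], [13], and robust estimators are converted into private ones in [14], [15]. It is also known that the rate-distortion optimal *channel* is differentially private for distortions of bounded sensitivity [16]. That is a statement about the attacker. To our knowledge, Gaussian privacy guarantees have not previously been derived for the minimax classifier.

**Notation:** $|\cdot|$ is the Euclidean norm, and $\phi,\Phi$ are the standard normal density and distribution function. We put $\psi(p)=\sqrt{-2\log p}$. The Rényi divergence is $D_\alpha(p\|p')=\frac1{\alpha-1}\log\sum_yp_y^\alpha (p'_y)^{1-\alpha}$, with $D_1$ defined by continuity.

## II. Robust Learning under Mean-Square Distortion

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,m\}$, where $m\ge2$, $\mathbb E|X|^2<\infty$, and every label has positive probability. An *attack* is a channel $P_{Z|X,Y}$ into $\mathbb R^d$. A *rule* is a Borel map $q$ from $\mathbb R^d$ to the probability simplex. A *sub-rule* has nonnegative components summing to at most one, and its missing mass can be read as abstention. Define
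$$\mathcal L(\epsilon,q)=\sup_{\mathbb E|Z-X|^2\le\epsilon}\mathbb E[-\log q_Y(Z)].$$

Every sub-rule satisfies
$$\mathbb E[-\log q_Y(Z)]\ge H(Y|Z),\tag{1}$$
with equality exactly when $q(Z)$ is almost surely the posterior of $Y$. Hence $\mathcal L(\epsilon,q)\ge h(\epsilon)$, and we call $q$ *optimal* if equality holds. An attack within the budget is *optimal* if $H(Y|Z)=h(\epsilon)$. One exists, by tightness and the weak lower semicontinuity of mutual information.

The function $h$ is concave and rises from $H(Y|X)$ to $H(Y)$. Once it reaches $H(Y)$, guessing the prior is optimal and perfectly private. We therefore fix $\epsilon>0$ with $h(\epsilon)<H(Y)$, let $\lambda>0$ be the right derivative of $h$ at $\epsilon$, and set
$$\sigma^2:=\frac1{2\lambda}\ \ge\ \frac{\epsilon}{2I(X;Y)}.\tag{2}$$
The inequality follows from concavity.

## III. The Guarantees of Noise Injection

### A. Three Certificates

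Gaussian smoothing turns a rule $F$ into $q(z)=\mathbb E F(z+\sigma N)$, where $N$ is standard normal. Write $q_A=\sum_{y\in A}q_y$. The smoothed rule has three guarantees, all concerning the test input.

The first [3] is concentrated differential privacy [17]:
$$D_\alpha(q(z)\|q(z'))\le\frac{\alpha|z-z'|^2}{2\sigma^2}\qquad(\alpha\ge1).\tag{3}$$

The second [2] is approximate differential privacy. We use the form
$$q_A(z)+\delta\le e^{\kappa|z-z'|}\big(q_A(z')+\delta\big)\quad\text{for all }A,\tag{4}$$
which gives $(\kappa r,(e^{\kappa r}-1)\delta)$-privacy for inputs at distance at most $r$. By Lemma 1 below, smoothing satisfies (4) with
$$\kappa=\kappa_\delta:=\sigma^{-1}\sqrt{2\log(1+1/\delta)}.$$

The third [4], [5] is that
$$\Phi^{-1}\circ q_y\ \text{ is }1/\sigma\text{-Lipschitz},\tag{5}$$
unless $q_y$ is identically $0$ or $1$. The *margins* $\Phi^{-1}(q_y)-\Phi^{-1}(q_{y'})$ are then $2/\sigma$-Lipschitz. So the top label cannot change within a radius of $\sigma/2$ times its margin over the runner-up.

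### B. Admissible Functions

Call $f:\mathbb R^d\to(0,\infty)$ *admissible* if $\log f+|\cdot|^2/2$ is convex. This property is a familiar substitute for Gaussian smoothness [18]. A *bump* with height $w>0$ and center $x$ is the function $we^{-|\cdot-x|^2/2}$.

**Lemma 1.**

(a) Positive combinations of admissible functions are admissible. So are the nonzero components of a smoothed rule with $\sigma=1$.

(b) At every point, an admissible $f$ is touched by a bump that lies below $f$ everywhere.

(c) If $f\le1$ is admissible, then $\psi\circ f$ is 1-Lipschitz.

(d) If $f\le b$ is admissible and $c>0$, then $\log(f+c)$ is $\sqrt{2\log(1+b/c)}$-Lipschitz.

*Proof.* Sums and integrals of log-convex functions are log-convex, which gives (a). A supporting hyperplane gives (b). In (c), the touching bumps have $w\le1$, so $\psi\circ f$ is an infimum of the 1-Lipschitz functions $(|\cdot-x|^2-2\log w)^{1/2}$.

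For (d), scale to $b=1$. The derivative of $\log(f+c)$ with respect to $\psi(f)$ has magnitude $\theta\psi(f)$, where $\theta=f/(f+c)$. By Jensen's inequality,
$$\theta^2\psi(f)^2\le2\theta\log\frac1f\le2\log\Big(\frac\theta f+1-\theta\Big)=2\log\frac{1+c}{f+c}\le 2\log\Big(1+\frac1c\Big).$$
Now apply (c). ∎

## IV. Main Results – Privacy of the Optimal Robust Rule

From here on, $\sigma$ is given by (2). In proving the upper bounds we rescale the features so that $\sigma=1$ and $\lambda=1/2$. We start from a version of the usual transport duality (compare [10]).

**Lemma 2.** If $\lambda=1/2$, there is a sub-rule $g$ with admissible components such that
$$\mathbb E\sup_z\big[-\log g_Y(z)-\lambda|z-X|^2\big]\le h(\epsilon)-\lambda\epsilon.\tag{6}$$
Consequently, every sub-rule $q\ge g$ is optimal and has $\mathcal L(0,q)\le h(\epsilon)-\lambda\epsilon$.

*Proof.* See Section VI. ∎

**Theorem 1.** Let $Z$ be an optimal attack, with support $S$. The posterior of $Y$ has a continuous version $q^*$ on $S$, and every optimal rule $q$ has $q(Z)=q^*(Z)$ almost surely. Moreover, $q^*$ satisfies (3) for all $z,z'\in S$. The constant cannot be improved for any $\alpha$.

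*Proof.* Every optimal sub-rule gives equality in (1) for this attack, so we may take $q^*=g|_S$. By continuity, $\sum_yg_y=1$ throughout $S$.

For $\alpha>1$ put $z''=\alpha z-(\alpha-1)z'$, so that $z=\frac1\alpha z''+\frac{\alpha-1}\alpha z'$. We have
$$|z''|^2-\alpha|z|^2+(\alpha-1)|z'|^2=\alpha(\alpha-1)|z-z'|^2.$$
Admissibility therefore gives
$$g_y(z)^\alpha g_y(z')^{1-\alpha}\le g_y(z'')\,e^{\alpha(\alpha-1)|z-z'|^2/2}.$$
Sum over $y$ and use $\sum_yg_y(z'')\le1$, which holds even if $z''\notin S$. The case $\alpha=1$ is a limit. Sharpness is shown in Section V-A. ∎

**Corollary 1.** If an optimal attack has full support, there is exactly one continuous optimal rule, and it satisfies (3) on all of $\mathbb R^d$.

### A. Extension to All Inputs

Outside $S$, the total mass $G=\sum_yg_y$ may be tiny, and dividing by it can destroy all three guarantees. Our first remedy combines normalization, as in the extension theorem for pure privacy [19], with a fallback output, as in propose-test-release [20].

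**Theorem 2.** For every $\delta>0$, some optimal rule satisfies (4) on all of $\mathbb R^d$ with $\kappa=(1+\sqrt2)\kappa_\delta$. As $\delta\to0$, no general bound below $(1-o(1))\kappa_\delta$ is possible.

*Proof.* Define
$$q_y=\frac{(1+\delta)g_y+\delta(1-G)/m}{G+\delta}.$$
These components sum to one and $q\ge g$, so $q$ is an optimal rule. With $a=|A|/m$,
$$q_A+\delta=\frac{f+\delta a+\delta^2}{G+\delta},\qquad f=(1+\delta)g_A+\delta(1-a)G.$$
Here $f\le1+2\delta$ is admissible, and $1+(1+2\delta)/\delta^2=(1+1/\delta)^2$. By Lemma 1(d), the logarithms of the numerator and denominator have Lipschitz constants at most $\sqrt2\kappa_\delta$ and $\kappa_\delta$. The lower bound is in Section V-A. ∎

For the third certificate we can determine the exact cost of extension.

**Theorem 3.** There are $2/\sigma$-Lipschitz functions $s_1,\dots,s_m:\mathbb R^d\to\mathbb R$ such that $(\Phi(s_y))_y$ is an optimal sub-rule. Let $t(z)\ge0$ be the number for which
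$$q_y(z)=\Phi\big(s_y(z)+t(z)\big)$$
sums to one. Then $q$ is an optimal rule whose margins are all $4/\sigma$-Lipschitz. Neither $2/\sigma$ nor $4/\sigma$ can be improved, even for $d=1$ and $m=2$.

*Proof.* See Section VII for the construction and Section V-A for sharpness. ∎

Thus, at every input, $q$ has the certified radius of a classifier smoothed at noise level $\sigma/2$. The sub-rule satisfies (5) at that level. So does $q$ when $m=2$, since then $\Phi^{-1}(q_1)=(s_1-s_2)/2$. For general $m$, monotonicity shows that $t$ is $2/\sigma$-Lipschitz, so the individual probabilities of $q$ satisfy (5) at level $\sigma/4$.

## V. Implications of the Main Results

### A. Sharpness of the Constants

The following criterion certifies all of our extremal examples.

**Lemma 3.** Use the distortion $\|z-x\|^2$ for any norm, and let $\lambda_0>0$. Suppose that $g$ is a sub-rule, that $g(Z)$ is the posterior of $Y$ given $Z$, and that $Z$ almost surely maximizes $z\mapsto-\log g_Y(z)-\lambda_0\|z-X\|^2$. Then $Z$ and $g$ are optimal at $\epsilon=\mathbb E\|Z-X\|^2<\infty$, and $\lambda\le\lambda_0$.

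*Proof.* For any attack $Z'$, (1) gives
$$H(Y|Z')\le\mathbb E[-\log g_Y(Z')]\le H(Y|Z)+\lambda_0\big(\mathbb E\|Z'-X\|^2-\epsilon\big).\qquad∎$$

*Smoothed rules are optimal for suitable data.* Let $q$ be a nonconstant rule with admissible components. Draw $Z$ standard normal, draw $Y\sim q(Z)$, and set $X=Z+\nabla\log q_Y(Z)$. Lemma 1(c) gives $\mathbb E|X-Z|^2\le2\log m$. With $\lambda_0=1/2$, the function in Lemma 3 is concave and stationary at $Z$. Hence $q$ is the only continuous optimal rule for these data, and $\sigma\ge1$.

Take $q_y(z)=\Pr[z+N\in I_y]$ for increasingly fine partitions of $\mathbb R$ into finitely many intervals. Its Rényi divergences tend to $\alpha|z-z'|^2/2$, by continuity along increasing $\sigma$-algebras [21]. So Theorem 1 is sharp.

For $q=(\Phi,1-\Phi)$, inequality (4) requires $\kappa\ge\phi(z)/(\Phi(z)+\delta)$ for every $z$. Choosing $\Phi(z)=\delta\log(1/\delta)$ gives the lower bound in Theorem 2.

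*The factor two is necessary.* Let $a>1$ and $g_\pm(z)=we^{-(z\mp a)^2/2}$, with $w$ chosen so that $g_++g_-$ has maximum one. The maximum is attained at two points $\pm b$, and $b/a\to1$ as $a\to\infty$. Let $Z$ be uniform on $\{\pm b\}$, draw the sign $Y$ from $g(Z)$, and put $X=Ya$.

The function in Lemma 3 is constant for $\lambda_0=1/2$, so this attack is optimal and $\sigma\ge1$. By (1), every optimal sub-rule has $q_+(\pm b)=1/(1+e^{\mp2ab})$. The Lipschitz constant of $\Phi^{-1}(q_+)$ is therefore at least
$$\frac1b\,\Phi^{-1}\Big(\frac1{1+e^{-2ab}}\Big)\sim\frac{\sqrt{4ab}}b\longrightarrow2.$$
The lower bound for the margin is twice as large. This proves that Theorem 3 is sharp.

### B. Dependence on the Geometry

**Proposition 1.** Use squared $\ell_1$ distortion. For every $\eta\in(0,1/5)$ there is an instance with $\lambda\le1$ and an optimal attack having atoms $z,z'$ with $\|z-z'\|_1\le2$, such that every optimal rule satisfies
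$$1-q_0(z)\ge1/5,\qquad1-q_0(z')\le\eta$$
for a fixed label $0$. Thus none of (3)–(5) holds with a universal constant in this norm.

*Proof.* Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $x_0=e_0$ and $x_y=Re_y$ for $y\ge1$, and define
$$g_0(u)=we^{-\|u-x_0\|_1^2},\qquad g_y(u)=\tfrac Wn\,e^{R^2-\|u-x_y\|_1^2}.$$
Let $r=\|u\|_1\ge1/2$. At most three coordinates have $|u_y|>r/4$, and the other $y\ge1$ have $\|u-x_y\|_1\ge R+r/2$. Hence
$$\sum_{y\ge1}g_y(u)\le W\big(e^{-R/2}+3e^{R^2}/n\big)\le W\eta$$
if first $R$ and then $n$ is large.

Compare the maxima of $G$ on $\{\|u\|_1\le1/2\}$ and $\{\|u\|_1\ge1/2\}$. The first is larger when $w=0$, and the second is larger when $W=0$. By continuity and scaling, some $w,W>0$ make both equal to one, at points $z$ and $z'$ respectively. Necessarily $w,W\le1$.

Thus $g_0(z)\le e^{-1/4}<4/5$ and $g_0(z')\ge1-\eta$. The latter forces $\|z'-e_0\|_1\le1/2$, so $\|z-z'\|_1\le2$. Apply Lemma 3 and (1) with $Z$ uniform on $\{z,z'\}$, $Y\sim g(Z)$ and $X=x_Y$. ∎

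### C. Robust Loss from Clean Data Loss

Return to Euclidean distortion. For a sub-rule $p$ with positive components, let $\ell(p)$ be the largest Lipschitz constant of the functions $\Phi^{-1}\circ p_y$.

**Corollary 2.** For every data distribution,
$$h(\epsilon)\le\inf_p\Big(\sqrt{\mathcal L(0,p)}+\ell(p)\sqrt{\epsilon/2}\Big)^2\le5h(\epsilon).$$

*Proof.* By Lemma 1, $\sqrt{-\log\Phi}$ is $1/\sqrt2$-Lipschitz. Minkowski's inequality then bounds $\mathcal L(\epsilon,p)$ by the expression being minimized, which gives the first inequality.

The sub-rule constructed for Theorem 3 dominates $g$. By Lemma 2 and Cauchy–Schwarz, its value is at most
$$\big(\sqrt{h(\epsilon)-\lambda\epsilon}+2\sqrt{\lambda\epsilon}\big)^2\le5h(\epsilon).\qquad∎$$

Obtaining the same certificate by actually adding noise can be far more costly (compare [22]). Take two equally likely classes, one at $0$ and one uniform on $\{\pm d^{-1/2}\}^d$. Corollary 2, applied to the rules with $p_2(z)=\Phi(L(|z|-1/2))$, shows that $h(\epsilon)\to0$ as $\epsilon\to0$, uniformly in $d$.

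Fix a small $\epsilon$. By (2), $\sigma$ is bounded below independently of $d$. After adding noise of level $s=\sigma/2$, the $\chi^2$-divergence between the classes is $\cosh(1/(ds^2))^d-1$, which tends to zero as $d\to\infty$. Every smoothed rule then has $\mathbb E q_Y(X)\le1/2+o(1)$, and hence clean loss at least $\log2-o(1)$. The rule of Theorem 3 has the same certificate and loss at most $h(\epsilon)$.

Three questions remain open: the best constant in Theorem 2, the best level in (5) for normalized rules with $m\ge3$, and whether one optimal rule can satisfy (3) on all of $\mathbb R^d$ up to a universal factor.

## VI. Proof of Lemma 2

Put $v=h(\epsilon)-\epsilon/2$. By concavity of $h$, every attack of finite cost satisfies $H(Y|Z)-\frac12\mathbb E|Z-X|^2\le v$.

For $n\ge2$, restrict $Z$ to the grid $\mathcal Z_n=2^{-n}\mathbb Z^d\cap[-n,n]^d$. Restrict the defender to rules on this grid with all entries at least $1/(mn)$. The payoff $\mathbb E[-\log q_Y(Z)-\frac12|Z-X|^2]$ is finite and affine in the attack. It is continuous and convex in $q$, which ranges over a compact convex set. Under these conditions the minimum and supremum can be exchanged [23].

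Against any attack, the defender can mix the posterior with weight $1/n$ of the uniform distribution. The payoff is then at most $v_n:=v-\log(1-1/n)$. Hence some rule $q^n$ satisfies $\mathbb E f^n_Y(X)\le v_n$, where
$$f^n_y(x)=\max_{z\in\mathcal Z_n}\big[-\log q^n_y(z)-\tfrac12|z-x|^2\big]\ge-\tfrac12|x|^2.$$

Define the convex functions
$$u^n_y(z)=\sup_x\big[z\cdot x-\tfrac12|x|^2-f^n_y(x)\big].$$
On the grid, $u^n_y(z)\le\log q^n_y(z)+|z|^2/2$. By convexity, $u^n_y\le dk^2/2$ on $[-k,k]^d$ for integers $k\le n$. Also $u^n_y(0)\le0$ and $\mathbb E u^n_Y(0)\ge-\frac12\mathbb E|X|^2-v_n$, so every sequence $u_y^n(0)$ is bounded. The functions are therefore eventually bounded on each cube, and a subsequence converges locally uniformly to finite convex functions $u_y$.

Set $g_y=\exp(u_y-|\cdot|^2/2)$. These functions are admissible. They sum to at most one at dyadic points, and hence everywhere. Along the subsequence, for all $x$ and $z$,
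$$-\log g_y(z)-\tfrac12|z-x|^2\le\liminf_nf^n_y(x).$$
Taking the supremum over $z$ and applying Fatou's lemma gives (6). Substituting $z=Z$ and $z=X$ gives the two consequences. ∎

## VII. Proof of Theorem 3

**Lemma 4.** Let $g_1,\dots,g_m$ be admissible, with $m\ge2$ and $\sum_yg_y\le1$. For all points $z,z_1,\dots,z_m$,
$$\sum_y\Phi\Big(\Phi^{-1}(g_y(z_y))-2|z_y-z|\Big)\le1.\tag{7}$$

Given this lemma, take $g$ from Lemma 2 and put
$$s_y(z)=\sup_u\big[\Phi^{-1}(g_y(u))-2|u-z|\big].$$
Then $\Phi(s_y)\ge g_y>0$ and $\sum_y\Phi(s_y)\le1$. So each $s_y$ is finite, and it is 2-Lipschitz by construction. Both $\Phi(s)$ and $q$ dominate $g$ and are therefore optimal. The margins of $q$ are $s_y-s_{y'}$, which proves the theorem.

To prove Lemma 4, we build a partition of unity on Gaussian space whose masses dominate the terms of (7). We use the functions
$$M(a)=\frac{\phi(a)}{\Phi(a)},\qquad k(a)=e^{a^2/2}\Phi(-a),\qquad J(a)=\frac{\phi(a)^2}{\Phi(a)\Phi(-a)}.$$
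The function $M$ is strictly convex [24], with $M'=-M(a+M)$. The function $k$ is decreasing. So is $J$ on $[1,\infty)$, because $(\log J)'=-2a-M(a)+M(-a)$ and $M(-a)<a+1/a$.

All numerical comparisons follow from these rounded normal values, together with $\Phi(0.3)=0.6179$, $\Phi(1.02)=0.8461$, $\Phi(-1.16)=0.1230$, $\Phi(-2)=0.02275$ and $\Phi^{-1}(1/4)=-0.6745$.

| $a$ | 1.28 | 1.4 | 1.45 | 2.1 | 2.5 |
|---|---|---|---|---|---|
| $\phi(a)$ | 0.17585 | 0.14973 | 0.13943 | 0.043984 | 0.017528 |
| $\Phi(-a)$ | 0.10027 | 0.080757 | 0.073529 | 0.017864 | 0.0062097 |

In particular, $J(1.28)<0.36$, $J(2.1)<1/9$, $J(2.5)<1/20$ and $k(2)<0.17$.

**Step 0: Reduction to bumps.** Translate so that $z=0$. Replace each $g_y$ by a bump touching it from below at $z_y$, with center $x_y$ and height $w_y<1$. Then move $z_y$ to a point that maximizes its term in (7), and call the resulting term $p_y$. By projection, we may take $z_y$ on the segment $[0,x_y]$.

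Call $y$ *active* if $z_y\ne0$. The other labels have $p_y=g_y(0)$. Replace their sum by a single bump $g_0$ touching it from below at $0$, with center $x_0$. If there are no such labels, set $g_0=0$. With $p_0=g_0(0)$, it remains to show
$$p_0+\sum_{y\text{ active}}p_y\le1.\tag{8}$$

We may assume that some label is active. An active label is *near* if $g_y(0)>1/2$, and *far* otherwise. At most one label is near. If there is one, we number it $1$.

**Step 1: Active bumps are tall.** Fix an active label and suppress its index. Put $\rho=|x|$, $\beta=1-w$ and $\xi(s)=\Phi^{-1}(we^{-s^2/2})$. Then
$$p=\Phi(b-2\rho),\qquad b=\max_{0\le s\le\rho}[\xi(s)+2s].$$
The maximizer $s_*=|x-z_y|$ is less than $\rho$ by activity, and positive because $\xi'(0)=0$. Thus $\xi'(s_*)=-2$ and $\xi''(s_*)\le0$.

Let $a=\xi(s_*)$. The identity $M(\xi)\xi'=-s$ and its derivative give $s_*=2M(a)$ and $1+4M'(a)\ge0$. Hence $a\ge a_*$, where $a_*\in(1.4,1.45)$ is the zero of $1+4M'$. Moreover,
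$$b=a+4M(a),\qquad w=\Phi(a)e^{2M(a)^2},$$
and both expressions increase on $[a_*,\infty)$. Consequently,
$$g_y(z_y)=\Phi(a)>0.919,\qquad w\ge\Phi(1.4)e^{2M(1.45)^2}>0.96.\tag{9}$$

We also have
$$\Phi(-b)\ge\Phi(-a)-4M(a)\phi(a)=\Phi(-a)(1-4J(a)),$$
$$\beta\le1-\Phi(a)(1+2M(a)^2)=\Phi(-a)(1-2J(a)).$$
Whenever $J(a)<1/4$, these give
$$\Phi(-b)\ge\beta\,\frac{1-4J(a)}{1-2J(a)}.\tag{10}$$

Suppose the label is far. Then $s_0=\sqrt{2\log2w}\le\rho$ and $\xi(s_0)=0$. By (9), $b\ge2s_0>2.28>2.1+4M(2.1)$, so $a>2.1$. This gives $w>0.982$ and $s_0>1.16$, and hence $k(\rho)\le k(s_0)=2w\Phi(-s_0)\le w/4$. Together with (10), every far label satisfies
$$k(\rho_y)\le\tfrac14,\qquad\Phi(-\rho_y)\le\tfrac14g_y(0),\qquad\Phi(-b_y)\ge\tfrac57\beta_y.\tag{11}$$

Suppose in addition that a near label exists. Since $g_1(x_y)\le\beta_y\le\Phi(-a_y)$, Lemma 1(c) gives
$$\rho_y\ge\psi(\Phi(-a_y))-\psi(1/2).\tag{12}$$
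Using $a_y>2.1$, we get $\rho_y>1.65$. Since $w_ye^{-1.65^2/2}>1/4$, it follows that
$$b_y\ge\xi(1.65)+3.3>2.62>2.5+4M(2.5).$$
So $a_y>2.5$, and (12) now gives $\rho_y>2$. In this case every far label satisfies
$$k(\rho_y)\le0.17,\qquad\Phi(-b_y)\ge\tfrac89\beta_y.\tag{13}$$

**Step 2: Cells for the active labels.** Let $\gamma_u$ be the law $N(2u,I)$, and write $\gamma_u(F)=\int F\,d\gamma_u$. By (5), $u\mapsto\Phi^{-1}(\gamma_u(F))$ is 2-Lipschitz for $0\le F\le1$, unless $\gamma_u(F)$ is identically $0$ or $1$.

For far labels put $\tilde g_y=g_y$. For a near label, let $\tilde g_1$ be a bump touching $g_0+g_1$ from below at $z_1$. Denote the centers by $\tilde x_y$ and the heights by $1-\tilde\beta_y$. These bumps sum to at most one and have heights above $0.9$. Hence the distances $D_{yj}$ between their centers satisfy $e^{-D_{yj}^2/2}<1/9$, so $D_{yj}>2$.

Let $(V_y)$ be the Voronoi partition generated by the points $2\tilde x_y$. The union bound gives
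$$\gamma_{\tilde x_y}(V_y^c)\le\sum_{j\ne y}\Phi(-D_{yj})\le\frac{0.17}{0.9}\sum_{j\ne y}\tilde g_j(\tilde x_y)\le\frac{\tilde\beta_y}5.\tag{14}$$

For a near label we claim that
$$\gamma_{z_1}(V_1)\ge\tilde g_1(z_1)=g_0(z_1)+g_1(z_1).\tag{15}$$
For $a\ge1.28$, the derivative of $\sqrt{\Phi(-a)}$ has magnitude at most $\sqrt{J(a)}/2\le0.3$. So $u\mapsto\min\{\gamma_u(V_1^c),0.1\}^{1/2}$ is $0.6$-Lipschitz. Put $s=|z_1-\tilde x_1|$. By (14) and Cauchy–Schwarz,
$$\begin{aligned}\min\{\gamma_{z_1}(V_1^c),0.1\}&\le\Big(\sqrt{\tilde\beta_1/5}+0.6s\Big)^2\le\tilde\beta_1+0.45s^2\\&\le\tilde\beta_1+\tilde g_1(z_1)(e^{s^2/2}-1)=1-\tilde g_1(z_1).\end{aligned}$$
The right side is below $0.1$, which proves (15).

**Step 3: Room for the remaining labels.** We construct $F_0:\mathbb R^d\to[0,1]$ such that
$$\gamma_0(F_0)=p_0,\qquad\gamma_{x_y}(F_0)\le c\,k(\rho_y)\beta_y\quad(y\text{ far}).\tag{16}$$
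Here $c=2$ if there is no near label. If there is one, then $c\le4$ and also
$$\gamma_{z_1}(F_0)\le g_0(z_1).\tag{17}$$

If $g_0=0$, take $F_0=0$. Otherwise $g_0(u)=p_0e^{x_0\cdot u-|u|^2/2}$, with height $p_0e^{|x_0|^2/2}\le1$. Let $\Lambda(\omega)=e^{x_0\cdot\omega/2-|x_0|^2/8}$. For any Borel set $K$, completing the square gives
$$\gamma_u(\Lambda\mathbf 1_{K+x_0/2})=e^{x_0\cdot u}\gamma_u(K),\qquad\gamma_0(\Lambda^2)=e^{|x_0|^2/4}\le p_0^{-1/2}.$$

Consider $F=\min\{1,cp_0\Lambda\}\mathbf 1_{K+x_0/2}$, and write $v=\gamma_0(K)$. Since $\min\{1,s\}\ge s-s^2/4$, we have $\gamma_0(F)\ge p_0$ provided that
$$cv-c^2\sqrt{p_0}/4\ge1.\tag{18}$$
In that case, scale $F$ down to obtain $F_0$ with $\gamma_0(F_0)=p_0$.

We will choose $K$ inside
$$K_0=\{\omega:\omega\cdot x_y\le\rho_y^2\text{ for all far }y\}.$$
Then (16) holds, because
$$\gamma_{x_y}(F_0)\le cp_0e^{x_0\cdot x_y}\Phi(-\rho_y)=c\,k(\rho_y)g_0(x_y)\le c\,k(\rho_y)\beta_y.$$
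Put $Q=\sum_{y\text{ far}}g_y(0)\le1-p_0$. By (11), $\gamma_0(K_0^c)\le Q/4$.

*No near label.* Take $K=K_0$ and $c=2$. Then $2v-\sqrt{p_0}\ge1+\frac12(1-\sqrt{p_0})^2$, so (18) holds.

*One near label.* Put $r=|z_1|$, $e=z_1/r$ and $\tau=0.3+0.72r$. Take $K=K_0\cap\{\omega\cdot e\le\tau\}$.

The function $R=g_0+\sum_{y\text{ far}}g_y$ is admissible, with $R(0)<1/2$ and, by (9), $R(z_1)<0.081$. By Lemma 1(c), $R^{1/4}=\exp(-\psi(R)^2/8)$ is $0.304$-Lipschitz. Therefore
$$(p_0+Q)^{1/4}\le\min\{0.534+0.304r,\ 0.841\}\le\Phi(\tau).$$
For $r\le1$, the last inequality follows from its endpoint cases and the concavity of $\Phi(\tau)$ in $r$. For $r\ge1$, it follows from $\Phi(1.02)>0.841$.

Since $v\ge\Phi(\tau)-Q/4$, we obtain both
$$v\ge(p_0+Q)^{1/4}-Q/4\ge p_0^{1/4}\qquad\text{and}\qquad v\ge\Phi(\tau)-\Phi(\tau)^4/4>\tfrac12.$$
Thus $c=2/v\le4$ satisfies (18).

To verify (17), draw $\omega$ from the probability measure $F_0\gamma_0/p_0$, and let $T=(\omega-x_0/2)\cdot e$. Then $T\le\tau$, and its density is at most $4/\sqrt{2\pi}<1/0.6$. So $T$ is stochastically dominated by the uniform law on $[\tau-0.6,\tau]$. Using $\sinh(s)/s\le \exp(s^2/6)$,
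$$\mathbb E\exp(2rT)\le \exp\big(2r(\tau-0.3)+0.06r^2\big)=\exp(3r^2/2).$$
It follows that
$$\gamma_{z_1}(F_0)=p_0\exp(x_0\cdot z_1-2r^2)\,\mathbb E\exp(2rT)\le g_0(z_1).$$

**Step 4: Conclusion.** For active $y$, set $F_y=(1-F_0)\mathbf 1_{V_y}$. These functions and $F_0$ sum to one.

For a far label, (14) and (16) give
$$1-\gamma_{x_y}(F_y)\le\big(\tfrac15+c\,k(\rho_y)\big)\beta_y.$$
The coefficient is at most $0.7<5/7$ without a near label, and at most $0.88<8/9$ with one. By (11) or (13), $\gamma_{x_y}(F_y)\ge\Phi(b_y)$. The Lipschitz property then gives $\gamma_0(F_y)\ge\Phi(b_y-2\rho_y)=p_y$.

For a near label, (15) and (17) give $\gamma_{z_1}(F_1)\ge g_1(z_1)$, and hence $\gamma_0(F_1)\ge p_1$. Summing these bounds with $\gamma_0(F_0)=p_0$ proves (8). ∎

## VIII. Differences versus the Classifier of García Trillos and García Trillos

Corollary 8 of [10] obtains an optimal cross-entropy classifier as a softmax of transport potentials, which corresponds to $g/G$ in our notation. The accompanying remark deduces Lipschitz continuity for metric costs.

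For quadratic cost, this classifier satisfies none of (3)–(5) with constants that depend only on $\sigma$ (and on $\delta$ in (4)). In the two-point example of Section V-A, with penalty $|z-x|^2/2$, it is
$$\frac{g_+(z)}{G(z)}=\frac1{1+e^{-2az}}.$$
At the origin it has value $1/2$ and slope $a/2$. The slope is unbounded as $a\to\infty$, although $\sigma\ge1$. The rules of Theorems 2 and 3 agree with it at the attacked points $\pm b$ and have the same robust loss, while their slopes are bounded independently of $a$.
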